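\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Learnable Equivariant Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the coordinates of a signal have a symmetry, it is natural to denoise the signal with an equivariant estimator. The best such estimator is an oracle, because it depends on the signal. For the full permutation group, a line of work going back to Robbins shows that this oracle can be matched from a single noisy observation. We determine all permutation groups for which this is possible, for bounded signals in Gaussian noise. The regret per coordinate vanishes for every signal bound if and only if, for every $q$, the group has subexponentially many orbits on the $q$-colorings of the $n$ coordinates. For a transitive group $\cG$ the condition is simply $|\cG|^{1/n}\to\infty$, and the regret per coordinate is $O(|\cG|^{-1/(16n)})$. The proof shows that every permutation group has a subgroup of index at most $e^{7n}$ that is built from nested arrays with exchangeable rows. We obtain exact criteria for matrices and hierarchies, and impossibility results for networks and for signals on connected graphs of bounded degree.
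\end{abstract}

\section{Introduction}

Symmetry lets an estimator share information between coordinates. The oldest example is the compound decision problem of Robbins \cite{robbins}, in which one estimates $n$ unrelated means whose labels carry no information. It is natural to compete with the best permutation-equivariant estimator for the means at hand. This estimator knows the means up to relabeling. Nevertheless, its risk can be matched asymptotically without that knowledge \cite{hannanrobbins,greenshtein,jiang}, which is the frequentist justification of empirical Bayes. Much modern data has a smaller symmetry group. The entries of a matrix can be permuted only by rows and columns, the units of a hierarchy only along the hierarchy, and the values of a graph signal only by automorphisms. A smaller group gives a stronger oracle and leaves less repetition from which to learn it.

We study this tension for an arbitrary subgroup $\cG$ of the permutation group $\cS_n$. We observe $Y\sim\mathcal N(\theta,I_n)$ with $\theta\in[-h,h]^n$, and ask for one estimator $\hat\theta$ such that
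\begin{equation}\label{eq:goal}
\E\|\hat\theta(Y)-\theta\|^2\le\inf_{\delta\ \cG\text{-equivariant}}\E\|\delta(Y)-\theta\|^2+o(n)\qquad\text{uniformly in }\theta .
\end{equation}
Equivalently, $\hat\theta$ should be nearly Bayes under every $\cG$-invariant prior at once.

Weinstein \cite{weinstein} stresses how unusual it is for an asymptotically best invariant rule to exist when the parameter space has many orbits. Wu, Weinstein and Blei \cite{wu} propose empirical Bayes methods for symmetries other than exchangeability. To our knowledge, the question of \emph{which} groups admit \eqref{eq:goal} has remained unanswered. We answer it for all permutation groups, with no assumption of transitivity or product structure. The contributions are as follows.
\begin{enumerate}
\item We prove that \eqref{eq:goal} is achievable for every $h$ if and only if $\cG$ has $e^{o(n)}$ orbits on $q$-colorings for every $q$. Both directions come with finite-sample bounds. (See Sections \ref{sec:info}, \ref{sec:general}.)
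\item We describe these groups structurally. Every permutation group contains a large subgroup made of nested exchangeable arrays, and the contributions of the different levels add up. (See Sections \ref{sec:nested}, \ref{sec:general}, and Appendix \ref{app:group}.)
\item We work out the answer for matrices, hierarchies and graphs. Some hierarchies admit \eqref{eq:goal} although none of their levels does by itself. (See Section \ref{sec:apps}.)
\end{enumerate}

\subsection{Related Work}

\textbf{Compound Decisions.} Hannan and Robbins \cite{hannanrobbins} treated the permutation-equivariant oracle for two-point parameter sets. For bounded Gaussian means, Greenshtein and Ritov \cite{greenshtein} showed that it is close to the best coordinatewise rule, which can be learned \cite{jiang}. Han and Niles-Weed \cite{han} and Liang and Han \cite{liang} sharpened this comparison. These works, which concern $\cS_n$, are the closest to ours. For that group their rates are much better than our general ones. Rowwise rules for vector-valued means are studied in \cite{saha}, and oracles that know a distribution up to relabeling in \cite{orlitsky,valiant}.

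\textbf{Other Symmetries.} For sequences, one can compete with sliding-window rules of limited width \cite{gilliland,dude}. These form a small subclass of the shift-equivariant rules. In supervised learning, \cite{elesedy,mei,bietti} quantify the gain from a symmetry that the target function satisfies. Here the signal need not be symmetric, and the benchmark ranges over all equivariant maps.

\textbf{Information and Estimation.} We use the identity of Guo, Shamai and Verd\'u \cite{guo}. It is known to express regret, integrated over noise levels, as an information quantity \cite{verdu}. This is enough for our lower bound. The upper bound must hold at one prescribed noise level, and that is where the structure of the group enters. Our complexity measure is an exponential moment of a code length, in the sense of Campbell \cite{campbell}.

\textbf{Large Permutation Groups.} Babai and Pyber \cite{babaipyber} showed that a group with few orbits on subsets has large alternating composition factors. Duyan, Halasi and Mar\'oti \cite{duyan} showed that, for transitive groups, $|\cG|^{1/n}$ gives the number of colors needed to break all symmetry, up to a constant factor. We use chains of block systems and subdirect products in the manner of that literature, together with a lemma of Babai \cite{babai}. What we need beyond composition factors is a family of actual subgroups with nested supports. We do not know a reference for the resulting statement, Theorem \ref{thm:structure}, so we prove it.

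\section{Problem Setup: Competing with an Equivariant Oracle}\label{sec:setup}

\textbf{Notations.} Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mmse(\theta\mid V)=\E\|\theta-\E[\theta\mid V]\|^2$. The group of even permutations of $[m]$ is $\Alt(m)$. A permutation is \emph{supported} on a set if it fixes all other points. The constant $C_h$ depends only on $h>0$.

\textbf{Equivariance.} A group $\cG\le\cS_n$ acts on $\R^n$ by permuting coordinates. An estimator is a measurable map $\delta:\R^n\to\R^n$. It is $\cG$-equivariant if $\delta(gy)=g\delta(y)$ for all $g\in\cG$ and all $y$.

\textbf{Denoising Task.} Let $Y=\theta+\xi$ with $\xi\sim\mathcal N(0,I_n)$. The oracle risk and the minimax regret are
\[
r_\cG(\theta)=\inf_{\delta\ \cG\text{-equivariant}}\E\|\delta(Y)-\theta\|^2,\qquad
R_\cG(h)=\inf_{\hat\theta}\sup_{\theta\in[-h,h]^n}\Big\{\E\|\hat\theta(Y)-\theta\|^2-r_\cG(\theta)\Big\}.
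\]
By rescaling, varying $h$ is the same as varying the noise level.

\begin{definition}[Robbins property]
A sequence of groups $\cG_n\le\cS_n$, with $n\to\infty$ along some set of integers, has the \emph{Robbins property} if $R_{\cG_n}(h)=o(n)$ for every fixed $h>0$.
\end{definition}

\textbf{Colorings.} Let $N_q(\cG)$ be the number of orbits of $\cG$ on $[q]^n$, and let
\[
\kappa_q(\cG)=\tfrac1n\log N_q(\cG).
\]
The trivial group has $\kappa_q=\log q$, whereas $\kappa_q(\cS_n)\le q\log(n+1)/n$.

\section{Regret and Information}\label{sec:info}

The oracle is a Bayes estimator that has been told the orbit of $\theta$. In this section we relate the regret to the value of that knowledge. Given a $\cG$-invariant prior $\pi$ on $[-h,h]^n$, draw $\theta\sim\pi$, let $O=\cG\theta$ be its orbit, and set
\[
\rho_i(\pi)=\E\big(\E[\theta_i\mid Y,O]-\E[\theta_i\mid Y]\big)^2=\mmse(\theta_i\mid Y)-\mmse(\theta_i\mid Y,O).
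\]
We have $0\le\rho_i\le h^2$, and $\rho_{g(i)}=\rho_i$ for $g\in\cG$. The statistical proofs are in Appendix \ref{app:proofs}.

\begin{lemma}[Regret Formula]\label{lem:formula}
With suprema over $\cG$-invariant priors on $[-h,h]^n$,
\[
R_\cG(h)=\sup_\pi\sum_{i=1}^n\rho_i(\pi)=\inf_{\hat\theta}\sup_\pi\Big\{\E\|\hat\theta(Y)-\theta\|^2-\mmse(\theta\mid Y)\Big\}.
\]
Moreover, if $\cW\le\cG$ is supported on $B$, then $\sum_{i\in B}\rho_i(\pi)\le R_\cW(h)$ for every such prior, where $\cW$ is regarded as a group on $B$.
\end{lemma}

The last assertion lets us bound the regret of a coordinate using any subgroup that moves it.

\begin{lemma}[Information Bounds]\label{lem:info}
Let $\psi_h(r)=r\log(eh^2/r)$, which increases on $[0,h^2]$ from $\psi_h(0)=0$. For every $\cG$-invariant prior on $[-h,h]^n$,
\[
\frac{2I(O;Y)}{n}\le\psi_h\Big(\frac{R_\cG(h)}n\Big)
\qquad\text{and}\qquad
\sum_i\rho_i(\pi)\le3h\,n^{3/4}\sqrt{I(O;Y)}.
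\]
\end{lemma}

\begin{thm}[Lower Bound]\label{thm:lower}
There is a function $\beta$, with $\beta(t)\to0$ as $t\to\infty$, such that for all $\cG\le\cS_n$, $h>0$ and $q\ge2$,
\[
\psi_h\Big(\frac{R_\cG(h)}n\Big)\ge\max\Big\{2\kappa_q(\cG)-2\beta(h/q),\ \ \log\Big(1+\frac{h^2}5\Big)-\frac{2\log|\cG|}n\Big\}.
\]
\end{thm}

So the Robbins property forces the orbit to carry $o(n)$ information. Lemma \ref{lem:info} does not give the converse, because its second bound needs $I(O;Y)=o(\sqrt n)$. The difficulty is that a Bayes risk can fall abruptly as the noise decreases, as it does for a code near capacity. We will instead apply the second bound to subgroups with small supports.

\section{Regret with Nested Symmetries}\label{sec:nested}

Let $\cH$ act on $d$ points. The wreath product $\cH\wr\Alt(m)$ acts on an $m\times d$ array. It applies a separate element of $\cH$ within each row, followed by an even permutation of the rows.

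\begin{definition}[Nested group]
A \emph{nested group} is built from trivial groups on single points by two operations: direct products on disjoint sets, and $\cH\mapsto\cH\wr\Alt(m)$ with $m\ge3$. The \emph{nodes} of a product are the nodes of its factors. The nodes of $\cH\wr\Alt(m)$ are the whole array and the nodes of the $m$ copies of $\cH$. A node $B$ has $m_B$ rows of length $d_B$ and a row group $\cH_B$. The \emph{weight} of a coordinate is
\[
w(i)=\sum_{B\ni i}\frac{\log m_B}{d_B}.
\]
\end{definition}

We always regard a nested group as given together with its construction. Two nodes are either disjoint, or one lies in a row of the other. The group permutes its nodes and preserves their parameters.

\begin{definition}[Complexity and saturation]
Fix $h$ and let $z_0=2+38h^2$. The \emph{complexity} $z$ of a nested group equals $z_0$ for a single point, is additive over products, and satisfies
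\[
z(\cH\wr\Alt(m))=m\big(3+(z(\cH)-\log m)_+\big).
\]
For $L>0$, a node $B$ is \emph{$L$-saturated} if $\log m_B\ge3z(\cH_B)+6\log d_B+L$.
\end{definition}

The complexity bounds the length of a code for the data up to symmetry. Forgetting the order of $m$ rows saves about $\log m$ per row, until there is nothing left to save. A saturated node has many more rows than there are typical kinds of row.

\begin{lemma}[Regret of One Node]\label{lem:node}
If $\cH$ is nested on $d$ points, $m\ge3$ and $\cW=\cH\wr\Alt(m)$, then
\[
R_\cW(h)\le8h\,m\left(\frac{d^6e^{3z(\cH)}}{m}\right)^{1/8}.
\]
\end{lemma}

\begin{thm}[Regret via a Nested Subgroup]\label{thm:nested}
Let $\cM\le\cG$ be a nested group on $[n]$, and let $U$ be the set of coordinates that lie in no $L$-saturated node. With $a=27+114h^2$,
\[
R_\cG(h)\le8he^{-L/8}n+h^2|U|
\qquad\text{and}\qquad
\sum_{B:\,B\cap U\ne\emptyset}m_B\log m_B\le\big(a+\tfrac32L\big)n .
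\]
\end{thm}

The first inequality confines almost all of the regret to $U$. The second says that $\cM$ induces only exponentially many permutations of $U$. Neither bound depends on the depth of the nesting.

\section{Regret with General Symmetries}\label{sec:general}

A general permutation group can look very different from a nested one. However, the difference costs only a constant per coordinate. The following theorem is proved in Appendix \ref{app:group}.

\begin{thm}[Nested Subgroups]\label{thm:structure}
Every $\cG\le\cS_n$ contains a nested group $\cM$ on $[n]$ with $|\cG|\le e^{7n}|\cM|$.
\end{thm}

We can now state the main result.

\begin{thm}[Characterization]\label{thm:main}
For any sequence $\cG_n\le\cS_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] The sequence has the Robbins property.
\item[(ii)] For every fixed $q$, $N_q(\cG_n)=e^{o(n)}$.
\item[(iii)] There are nested subgroups $\cM_n\le\cG_n$ in which, for every fixed $T$, only $o(n)$ coordinates have weight at most $T$.
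\end{enumerate}
Moreover, for every $\cG\le\cS_n$ and every $q\ge3$,
\begin{equation}\label{eq:finite}
\frac{R_\cG(h)}n\le C_h\,\frac{1+\kappa_q(\cG)+\log\log q}{\log q}.
\end{equation}
\end{thm}

Condition (ii) is purely combinatorial. Condition (iii) says that nested exchangeability is the only way to satisfy it. When all coordinates are equivalent under the group, its order alone decides.

\begin{corollary}[Transitive Groups]\label{cor:transitive}
If $\cG\le\cS_n$ is transitive, then $R_\cG(h)/n\le C_h|\cG|^{-1/(16n)}$. A sequence of transitive groups has the Robbins property if and only if $|\cG_n|^{1/n}\to\infty$.
\end{corollary}

The positive result is not tied to squared error.

\begin{corollary}[Other Losses]\label{cor:loss}
Suppose $(\cG_n)$ satisfies the conditions of Theorem \ref{thm:main}. Let $D$ be a compact metric space and $\ell:[-h,h]\times D\to\R$ be continuous. Under the loss $\sum_i\ell(\theta_i,\delta_i(Y))$, with randomized rules allowed, the minimax regret against the best $\cG_n$-equivariant rule is $o(n)$.
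\end{corollary}

\section{Applications}\label{sec:apps}

We use two consequences of Theorem \ref{thm:lower}. If $|\cG_n|=e^{O(n)}$ along a subsequence, the Robbins property fails. If $|\cG_n|=e^{o(n)}$, the regret is of order $n$ for every $h>0$.

\subsection{Application: Matrices}

Let $\cG$ permute the rows of an $m\times d$ matrix, with $d\le m$, and optionally the columns as well. The Robbins property holds if and only if
\[
d=o(\log m).
\]
Indeed, the even row permutations give every entry weight $(\log m)/d$. Conversely, if $d\ge c\log m$, then $|\cG|\le m!\,d!\le e^{2n/c}$. Exchangeability of the columns therefore does not move the threshold.

\subsection{Application: Hierarchies}

Group the coordinates into clusters of size $m_1$, group these clusters $m_2$ at a time, and continue for $k$ levels, with all $m_j\ge2$ and $n=m_1\cdots m_k$. Let $\cG$ consist of all permutations that preserve the hierarchy, and put $d_j=m_1\cdots m_{j-1}$. The group is transitive, and $\frac1n\log|\cG|=\sum_j\log(m_j!)/(m_jd_j)$ is within $2$ of $\sum_j(\log m_j)/d_j$. So the Robbins property holds if and only if
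\[
\sum_{j=1}^k\frac{\log m_j}{m_1\cdots m_{j-1}}\longrightarrow\infty .
\]
Bounded branching fails at any depth. If $m_j=2^{d_j}$, every level contributes $\log2$, and the property holds as $k\to\infty$. Yet each of these levels, viewed as a matrix with exchangeable rows, violates the criterion $d=o(\log m)$.

\subsection{Application: Graphs}

Consider signals on the vertices of a fixed graph, with $\cG$ its automorphism group. If the graph is connected and has maximum degree $\Delta$, an automorphism is determined by the image of one vertex and a bijection at each neighborhood. Hence $|\cG|\le n(\Delta!)^n$, and the Robbins property fails for bounded $\Delta$. It holds for blow-ups, in which vertices are replaced by classes of twins, whenever the smallest class size tends to infinity, by condition (iii).

For signals on the $n=\binom m2$ pairs of a network, with vertex relabeling as the symmetry, $|\cG|=m!=e^{o(n)}$. The regret is then linear at every noise level. The same is true for images under cyclic translations.

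\section{Discussion}

We have characterized the permutation groups whose equivariant oracle can be learned from one observation, uniformly over bounded signals. The answer is a growth condition on the number of colorings up to symmetry, and it reduces to superexponential order for transitive groups.

The result has three limitations. First, the estimator comes from a minimax theorem, and we do not give an efficient algorithm. Second, the rates are not sharp. Third, the characterization concerns all signal bounds together. For one fixed $h$ the answer can differ: for a matrix with $d=\lfloor(\log m)/(4z_0)\rfloor$ columns, Lemma \ref{lem:node} gives regret $o(n)$ at that $h$, while the regret is linear at a larger bound.

Extending the characterization to closed subgroups of the orthogonal group would place James--Stein and singular value shrinkage in the same picture. This would need a replacement for Theorem \ref{thm:structure}.

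\appendix

\section{Construction of Nested Subgroups}\label{app:group}

We use four published results. For a permutation group $\cE$, we write $\cE_x$ for the stabilizer of a point $x$.
\begin{enumerate}
\item[(F1)] A primitive group of degree $m$ that does not contain $\Alt(m)$ has order less than $4^m$ \cite{praeger}.
\item[(F2)] Let $m\ge5$, and let a subgroup of $\Alt(m)^r$ project onto every coordinate. Then $[r]$ has a partition such that the subgroup is a direct product with one factor per class. Each factor is trivial outside its class and projects isomorphically onto every coordinate in its class \cite{scott}.
\item[(F3)] For $m\ge13$, a proper subgroup of $\Alt(m)$ of index less than $\binom m2$ is the stabilizer of a letter \cite[Theorem 5.2A]{dixon}.
\item[(F4)] Let $\cE$ be a permutation group whose orbits have size at most $n_0$, and let $\varphi:\cE\to\Alt(m)$ be a surjective homomorphism, where $m>\max\{8,2+\log_2n_0\}$. Call $x$ \emph{affected} if $\varphi(\cE_x)\ne\Alt(m)$. Then the subgroup of $\cE$ supported on the affected points maps onto $\Alt(m)$ \cite[Unaffected Stabilizers Lemma]{babai}.
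\end{enumerate}
The proof of (F4) depends on the classification of finite simple groups.

\subsection{Pure Row Permutations}

A group that permutes rows may also rearrange the entries inside them. The next lemma removes this twisting, by the classical device of prime-order elements and commutators.

\begin{lemma}\label{lem:split}
Let a permutation group on $B=B_1\sqcup\dots\sqcup B_m$ permute the rows $B_l$ and induce $\Alt(m)$ on them. Suppose that every orbit meets every row in at most $b$ points, and that $m\ge4b+9$. Then $B$ can be identified with $[m]\times B_1$, respecting rows, so that the group contains $(l,x)\mapsto(\tau(l),x)$ for all $\tau\in\Alt(m)$.
\end{lemma}

\begin{proof}
By Bertrand's postulate there is an odd prime $p$ with $b<p\le2b+2$. Every $p$-cycle of rows is induced by an element $g$ whose order is a power of $p$: take a suitable power of any preimage. In a row that $g$ preserves, the cycles of $g$ have length at most $b<p$, so they are trivial. Thus $g$ is supported on the $p$ rows that it moves.

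Since $2p-1\le m$, we can choose two such elements $g,g'$ whose supports meet exactly in $B_1$, with $gB_1=B_2$ and $g'B_1=B_3$. Direct evaluation shows that $t_3=gg'g^{-1}g'^{-1}$ is the product of the $3$-cycles $(x,\ gx,\ g'x)$ over $x\in B_1$. For $l>3$, choose such an element $g_l$ whose support avoids $B_1\cup B_2$ and which sends $B_3$ to $B_l$. Put $g_3=1$ and $t_l=g_lt_3g_l^{-1}$.

For $x\in B_1$ and $l\ge3$, label the points $x$, $gx$ and $g_lg'x$ by $(1,x)$, $(2,x)$ and $(l,x)$. In these coordinates, $t_l$ is the pure row permutation $(1\ 2\ l)$. These $3$-cycles generate $\Alt(m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

\textbf{Step 1: a normal series.} On each orbit of $\cG$, choose a maximal chain of invariant partitions, from the singletons to the whole orbit. We call a move from one partition to the next a \emph{merge}. It groups blocks of some size $b$, the \emph{children}, into $r$ \emph{parents} with $m\ge2$ children each. By maximality, the stabilizer of a parent acts primitively on its children.

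Perform the merges of all orbits in nondecreasing order of $mb$. Let $\cK_j$ be the subgroup that preserves every block present after merge $j$. These subgroups are normal in $\cG$, and they increase from $\cK_0=1$ to $\cG$. If merge $j$ has parameters $(m,b,r)$, then all orbits of $\cK_j$ have size at most $mb$, and $\cK_j/\cK_{j-1}$ acts faithfully on the $mr$ children.

Call the merge \emph{large} if $m\ge4b+9$, the primitive action contains $\Alt(m)$, and $\cK_j\ne\cK_{j-1}$. For any other merge, (F1) and $m!\le m^m$ give
\begin{equation}\label{eq:small}
|\cK_j/\cK_{j-1}|\le(4b+9)^{mr}.
\end{equation}

Consider a large merge. On the children of some parent, and by conjugacy of every parent, $\cK_j$ induces a nontrivial normal subgroup of $\Alt(m)$ or $\cS_m$. This subgroup contains $\Alt(m)$. Let $\cE\le\cK_j$ consist of the elements that act evenly on the children of every parent. It is normal in $\cG$, has index at most $2^r$ in $\cK_j$, and contains both $\cK_{j-1}$ and the commutator subgroup of $\cK_j$. So (F2) applies to $\cE/\cK_{j-1}$, which is therefore a direct product of copies of $\Alt(m)$.

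We call these copies the \emph{factors} of the merge, and write $m_\lambda=m$ for each factor $\lambda$. With \eqref{eq:small}, this gives
\begin{equation}\label{eq:order}
\log|\cG|\le\sum_{\text{merges}}mr\log(4b+9)+\sum_\lambda\log\frac{m_\lambda!}2\le6n+\sum_\lambda\log\frac{m_\lambda!}2 .
\end{equation}
For the last inequality, note that $mr$ is the size of the orbit divided by $b$, that $b$ at least doubles along a chain, and that $\sum_{k\ge0}2^{-k}\log(4\cdot2^k+9)<6$.

\textbf{Step 2: an array for each factor.} Let $\lambda$ be a factor of a large merge, with $\cE,m,b$ as above. Let $\varphi_\lambda:\cE\to\Alt(m)$ be the action on the children of one parent in the class of $\lambda$, and let $B_\lambda$ be the set of affected points. It contains that parent.

For $x\in B_\lambda$, the subgroup $\varphi_\lambda(\cE_x)$ has index at most $mb<\binom m2$. By (F3), it is the stabilizer of a unique letter $l(x)$, and $l(gx)=\varphi_\lambda(g)l(x)$ for $g\in\cE$. The fibers of $l$ divide $B_\lambda$ into $m$ rows of a common length $d_\lambda$. An orbit of $\cE$ in $B_\lambda$ meets all rows equally, hence each in at most $b$ points.

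We have $m\ge13$ and $2+\log_2(mb)\le2\log_2m<m$, so (F4) applies. By Lemma \ref{lem:split}, $\cE$ contains a group $\cA_\lambda\cong\Alt(m)$ of pure row permutations, supported on $B_\lambda$.

The set $B_\lambda$ and its partition into rows depend only on $\ker\varphi_\lambda$. Conjugation by $\cG$ permutes the factors of each merge, and so it permutes their arrays.

\textbf{Step 3: overlaps.} Let $\lambda'\ne\lambda$ be a factor of the same merge as $\lambda$, or of an earlier one. We claim that
\begin{equation}\label{eq:kernel}
\cA_{\lambda'}\le\ker\varphi_\lambda .
\end{equation}
For an earlier merge, this holds because $\cA_{\lambda'}\le\cK_{j-1}$. For the same merge, take $x$ in a parent from the class of $\lambda$. By (F2), the stabilizer in $\cE$ of the child containing $x$ maps onto $\Alt(m)$ under $\varphi_{\lambda'}$. The group $\cE_x$ has index at most $b<m$ in this stabilizer, so it also maps onto $\Alt(m)$, by (F3). Thus $x\notin B_{\lambda'}$. So $\cA_{\lambda'}$ fixes that parent pointwise, which proves \eqref{eq:kernel}.

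If $x\in B_\lambda\cap B_{\lambda'}$, then by \eqref{eq:kernel} the $\cA_{\lambda'}$-orbit of $x$ lies in one row of $\lambda$ and in one orbit of $\cE$. It has size $m_{\lambda'}$. Therefore
\begin{equation}\label{eq:growth}
B_\lambda\cap B_{\lambda'}\ne\emptyset\quad\Longrightarrow\quad m_{\lambda'}\le b\le m_\lambda/4 .
\end{equation}
In particular, the arrays of one merge are disjoint. It follows that an element of $\cG$ which fixes a point of an array preserves that array.

Call a factor $\lambda$ \emph{thin} if $d_\lambda\le m_\lambda$. We claim that if $\lambda'$ above is thin and $B_{\lambda'}$ meets $B_\lambda$, then $B_{\lambda'}$ lies in one row of $\lambda$. If not, it contains a point outside $B_\lambda$, or points in two different rows. In the first case, all of $\cA_\lambda$ fixes that point. In the second, the stabilizers of the two points generate $\cA_\lambda$. Either way $\cA_\lambda$ preserves $B_{\lambda'}$, which therefore meets all $m_\lambda$ rows. But $B_{\lambda'}$ consists of $d_{\lambda'}$ orbits of $\cA_{\lambda'}$, and each meets at most one row, by \eqref{eq:kernel}. Hence $m_\lambda\le d_{\lambda'}\le m_{\lambda'}$, contradicting \eqref{eq:growth}.

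\textbf{Step 4: the nested group.} Let $S$ be $[n]$ or a row of a thin factor. We show by induction on $|S|$ that $\cG$ contains a nested group on $S$, fixing all other points, whose order is the product of $m_\lambda!/2$ over the thin $\lambda$ with $B_\lambda\subseteq S$.

By Step 3, the maximal thin arrays in $S$ are disjoint, and every other thin array in $S$ lies in one of their rows. For a maximal array $B_\lambda$, let $\cH$ be the group that the induction gives for its first row. Then $\cH$ and $\cA_\lambda$ generate $\cH\wr\Alt(m_\lambda)$, of order $|\cH|^{m_\lambda}m_\lambda!/2$. All rows contribute the same product, because $\cA_\lambda$ is transitive on rows and permutes the thin arrays. The direct product of these groups, with the remaining points of $S$ fixed, completes the induction. Let $\cM$ be the group obtained for $S=[n]$.

\textbf{Step 5: the remaining factors.} If $\lambda$ is not thin, then $|B_\lambda|>m_\lambda^2$, so
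\[
\log\frac{m_\lambda!}2\le|B_\lambda|\,\frac{\log m_\lambda}{m_\lambda}.
\]
By \eqref{eq:growth}, the values $m_\lambda\ge13$ of the arrays through a given point grow by factors of at least $4$. So the factors that are not thin contribute at most
\[
n\sum_{k\ge0}\frac{\log(13\cdot4^k)}{13\cdot4^k}<n
\]
to \eqref{eq:order}. The thin factors contribute $\log|\cM|$. Hence $\log|\cG|\le7n+\log|\cM|$. \qed

\section{Proofs of the Regret Bounds}\label{app:proofs}

\subsection{Proofs for Regret and Information}

\begin{proof}[Proof of Lemma \ref{lem:formula}]
The risk of an equivariant estimator is constant on orbits. The posterior mean under the uniform prior on an orbit is equivariant. So $r_\cG(\theta)$ is the Bayes risk of the uniform prior on $\cG\theta$. Under an invariant prior, $\theta$ is uniform on $O$ given $O$, and therefore $\int r_\cG\,d\pi=\mmse(\theta\mid Y,O)$.

By projection, we may restrict all estimators to take values in the cube. Their risks are then equicontinuous in $\theta$, so $r_\cG$ is continuous. The average regret is convex in the estimator. It is also affine and continuous in the prior, which ranges over a compact convex set. Under these conditions the infimum and supremum can be exchanged \cite{fan}, so
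\[
R_\cG(h)=\sup_\pi\Big\{\mmse(\theta\mid Y)-\int r_\cG\,d\pi\Big\},
\]
over all priors on the cube. The expression in braces is concave in $\pi$ and invariant under $\cG$. Averaging $\pi$ over $\cG$ cannot decrease it, which proves the first identity.

For an invariant prior, $\mmse(\theta\mid Y)\ge\int r_\cG\,d\pi$. So the last expression in the lemma is at most $R_\cG(h)$. Conversely, the risk at $\theta$ of the averaged estimator $|\cG|^{-1}\sum_gg^{-1}\hat\theta(g\,\cdot)$ is at most the risk of $\hat\theta$ under the uniform prior on $\cG\theta$. This gives the reverse inequality.

For the final assertion, let $O'=\cW\theta_B$. The orbit $O$ is a function of $(O',\theta_{B^c})$. Given $(O',\theta_{B^c},Y_{B^c})$, the vector $\theta_B$ is uniform on $O'$. Hence
\[
\mmse(\theta_B\mid Y,O)\ge\mmse(\theta_B\mid Y,O',\theta_{B^c})=\mmse(\theta_B\mid Y_B,O').
\]
Also $\mmse(\theta_B\mid Y)\le\mmse(\theta_B\mid Y_B)$. Subtract, and apply the first identity to $\cW$.
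\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
For $0<s\le1$, let $Y^{(s)}=\theta+\xi/\sqrt s$, and set $u(s)=\mmse(\theta\mid Y^{(s)})$ and $v(s)=\mmse(\theta\mid Y^{(s)},O)$. The identity of \cite{guo} states that $I(\theta;Y)=\frac12\int_0^1u(s)\,ds$ for any prior with finite second moment. Subtracting the same identity conditioned on $O$ gives
\begin{equation}\label{eq:immse}
2I(O;Y)=\int_0^1\big(u(s)-v(s)\big)\,ds .
\end{equation}
The integrand lies in $[0,nh^2]$. The law of $\sqrt s\,\theta$ is also an invariant prior on the cube, so Lemma \ref{lem:formula} gives $s(u(s)-v(s))\le R_\cG(h)$. Integrating $\min\{nh^2,R_\cG(h)/s\}$ proves the first bound.

Now let $s\ge1/2$. The relative entropy of $\mathcal N(\theta,I_n)$ with respect to $\mathcal N(\theta,I_n/s)$ is $\frac n2(s-1-\log s)\le\frac n2(1-s)^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt n(1-s)/2$. Apply to $Y^{(s)}$ the rule that attains $v(1)$. Its loss is at most $4h^2n$, so
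\[
v(s)\le v(1)+2h^2n^{3/2}(1-s).
\]
We also have $u(1)\le u(s)$. Averaging over $s\in[1-\alpha,1]$ and using \eqref{eq:immse}, we obtain
\[
\sum_i\rho_i=u(1)-v(1)\le\frac{2I(O;Y)}\alpha+h^2n^{3/2}\alpha\qquad(0<\alpha\le\tfrac12).
\]
Take $\alpha=\sqrt{2I(O;Y)}/(hn^{3/4})$, or let $\alpha\to0$ if this value is zero. If it exceeds $1/2$, the claimed bound exceeds $nh^2$ and holds trivially.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t=h/q$. Choose an orbit of $\cG$ on $\{t,2t,\dots,qt\}^n$ uniformly, and then choose $\theta$ uniformly in that orbit. Let $\beta(t)$ be the entropy of the integer nearest to $\xi_1/t$. The mean absolute value of this integer tends to zero as $t\to\infty$, and hence so does $\beta(t)$. The observation $Y$ and these $n$ integers determine $\theta$. Therefore
\[
I(O;Y)\ge H(O)-H(\theta\mid Y)\ge n\kappa_q(\cG)-n\beta(t).
\]
Next, take $\theta$ uniform on the cube. The entropy power inequality gives $I(\theta;Y)\ge\frac n2\log(1+h^2/5)$. Since $I(\theta;Y\mid O)\le\log|\cG|$, we get $I(O;Y)\ge\frac n2\log(1+h^2/5)-\log|\cG|$. Apply Lemma \ref{lem:info} to both priors.
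\end{proof}

\subsection{Proofs for Nested Symmetries}

We first replace the Gaussian observation by a more informative discrete one. Given $\theta$ and $Y$, define independently for each coordinate
\[
X_i=(S_i,J_i),\qquad S_i=\operatorname{sign}Y_i,\qquad J_i\sim\operatorname{Poisson}\big((h+S_i\theta_i)|Y_i|\big).
\]
Let $\phi$ be the standard normal density. With $s=\operatorname{sign}y$, the joint density of $(Y_i,J_i)$ at $(y,j)$ is
\[
\Big[e^{-\theta_i^2/2}(h+s\theta_i)^j\Big]\cdot\Big[\phi(y)e^{-h|y|}|y|^j/j!\Big].
\]
So the law of $Y$ given $X$ does not depend on $\theta$, and $\theta\to X\to Y$ is a Markov chain. Given $\theta$, the coordinates of $X$ are independent.

\begin{lemma}[Coding Orbits]\label{lem:code}
For every nested group $\cH$ on $d$ points, there are positive weights $\nu_\cH(o)$ on the possible orbits $o=\cH X$ such that
\[
\sum_o\nu_\cH(o)\le1,\qquad\E_\theta\,\nu_\cH(\cH X)^{-3}\le e^{3z(\cH)}\quad\text{for all }\theta\in[-h,h]^d.
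\]
\end{lemma}

\begin{proof}
For a single point, take $\nu(s,j)=2^{-j-2}$. Then
\[
\E\,\nu(X)^{-3}=64\,\E\,8^{J}\le64\,\E e^{14h|Y|}\le128e^{112h^2}\le e^{3z_0}.
\]
For a direct product, multiply the weights and use independence.

For $\cW=\cH\wr\Alt(m)$, let $o_1,\dots,o_m$ be the $\cH$-orbits of the rows. Their multiset determines $\cW X$ up to at most two possibilities. Put
\[
\omega(o)=\min\{\tfrac12,m\nu_\cH(o)\},\qquad\nu_\cW(\cW X)=\tfrac12e^{-2m}\prod_{l=1}^m\omega(o_l).
\]
The sum of the product over all multisets is at most $\prod_o(1-\omega(o))^{-1}\le\exp(2\sum_o\omega(o))\le e^{2m}$. So the weights sum to at most one. For each row,
\[
\E_\theta\,\omega(o_l)^{-3}\le8+m^{-3}e^{3z(\cH)}\le9e^{3(z(\cH)-\log m)_+}.
\]
The rows are independent, and $8e^{6m}9^m\le e^{9m}$ for $m\ge3$. This gives the moment bound for $\cW$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:node}]
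Fix a $\cW$-invariant prior, and let $O=\cW\theta$. Given $O$ and $\cW X$, the vector $X$ is uniform on $\cW X$. Hence
\[
I(O;Y)\le I(O;X)=I(O;\cW X)\le H(\cW X)\le\log2+\sum_oH(n_o),
\]
where $n_o$ is the number of rows with $\cH$-orbit $o$.

Among nonnegative integer variables of mean $\mu$, the geometric one has the largest entropy. Using $\log(1+x)\le x^c/c$ for $0<c\le1$, this entropy is
\[
\log(1+\mu)+\mu\log(1+1/\mu)\le4\mu^{1/4}+\tfrac43\mu^{1/4}\le6\mu^{1/4}.
\]
Write $\E n_o=mp(o)$, so that $p$ is the law of the orbit of a uniformly chosen row. It is a mixture of laws covered by Lemma \ref{lem:code}. By H\"older's inequality,
\[
\sum_op(o)^{1/4}\le\Big(\sum_op(o)\nu_\cH(o)^{-3}\Big)^{1/4}\Big(\sum_o\nu_\cH(o)\Big)^{3/4}\le e^{3z(\cH)/4}.
\]
Therefore $I(O;Y)\le7m^{1/4}e^{3z(\cH)/4}$. Lemmas \ref{lem:formula} and \ref{lem:info}, with $n=md$, give
\[
R_\cW(h)\le3\sqrt7\,h\,(md)^{3/4}m^{1/8}e^{3z(\cH)/8},
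\]
and $3\sqrt7<8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Fix a $\cG$-invariant prior, and let $i$ lie in a saturated node $B$. The group $\cW=\cH_B\wr\Alt(m_B)$ is a subgroup of $\cG$ supported on $B$. The orbit of $i$ under $\cW$ has at least $m_B$ coordinates, and all of them have the same regret. By Lemmas \ref{lem:formula} and \ref{lem:node},
\begin{equation}\label{eq:coordinate}
\rho_i\le R_\cW(h)/m_B\le8he^{-L/8}.
\end{equation}
On $U$ we use $\rho_i\le h^2$. Summing and taking the supremum over priors gives the first inequality.

For the second, note that the row lengths of the nodes through one coordinate, in increasing order, are at least $1,3,9,\dots$. Since $m_B=|B|/d_B$,
\[
\sum_Bm_B\le\tfrac32n,\qquad\sum_Bm_B\log d_B\le n\Big(\frac1e+\sum_{k\ge1}\frac{k\log3}{3^k}\Big)\le\tfrac65n .
\]
Forming a node from its rows changes the total complexity by $3m_B-m_B\min\{z(\cH_B),\log m_B\}$. The total starts at $nz_0$ and ends at $z(\cM)\ge0$. Hence
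\[
\sum_Bm_B\min\{z(\cH_B),\log m_B\}\le nz_0+3\sum_Bm_B\le\big(z_0+\tfrac92\big)n .
\]
A node that meets $U$ is not saturated, so it satisfies
\[
\log m_B\le3\min\{z(\cH_B),\log m_B\}+6\log d_B+L .
\]
Multiply by $m_B$ and sum. The result is at most $(3z_0+21+\frac32L)n=(a+\frac32L)n$.
\end{proof}

\subsection{Proofs for General Symmetries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with a counting bound. Let $\cM\le\cG$ be given by Theorem \ref{thm:structure}, and let $S$ be an $\cM$-invariant set of coordinates. By induction on the construction of $\cM$, the group that it induces on $S$ has order at most $\prod_{B\cap S\ne\emptyset}m_B!$. So $N_q(\cM)$ is at least $q^{|S|}$ divided by this product. Each orbit of $\cG$ splits into at most $|\cG|/|\cM|$ orbits of $\cM$. Hence
\begin{equation}\label{eq:count}
n\kappa_q(\cG)\ge|S|\log q-\sum_{B\cap S\ne\emptyset}m_B\log m_B-7n .
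\end{equation}

\emph{The finite-sample bound.} The set $U$ of Theorem \ref{thm:nested} is $\cM$-invariant. That theorem and \eqref{eq:count} give
\[
\frac{R_\cG(h)}n\le8he^{-L/8}+h^2\,\frac{\kappa_q(\cG)+a+7+\frac32L}{\log q}.
\]
Taking $L=8\log\log q$ proves \eqref{eq:finite}.

\emph{(i) implies (ii).} Fix $q$. Theorem \ref{thm:lower} gives $\limsup_n\kappa_q(\cG_n)\le\beta(h/q)$ for every $h$. Let $h\to\infty$.

\emph{(ii) implies (iii).} Take $\cM_n$ from Theorem \ref{thm:structure}. Suppose that for some $T$ and $\varepsilon>0$, the set $S_0=\{i:w(i)\le T\}$ has size at least $\varepsilon n$ along a subsequence. Call a node $B$ \emph{sparse} if $|B\cap S_0|<\varepsilon|B|/2$, and let $S$ be the part of $S_0$ outside all sparse nodes. This set is $\cM_n$-invariant. The maximal sparse nodes are disjoint, so $|S|\ge\varepsilon n/2$. Nodes that meet $S$ are not sparse, and so
\[
\sum_{B\cap S\ne\emptyset}m_B\log m_B=\sum_{B\cap S\ne\emptyset}|B|\frac{\log m_B}{d_B}\le\frac2\varepsilon\sum_{i\in S_0}w(i)\le\frac{2Tn}\varepsilon .
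\]
By \eqref{eq:count}, $\kappa_q(\cG_n)\ge\frac\varepsilon2\log q-2T/\varepsilon-7$ along the subsequence. For a large fixed $q$, this contradicts (ii).

\emph{(iii) implies (i).} Fix $h$ and $L$, and apply Theorem \ref{thm:nested} to the groups in (iii). We have
\[
\sum_{i\in U}w(i)\le\sum_{B\cap U\ne\emptyset}m_B\log m_B\le\big(a+\tfrac32L\big)n .
\]
Thus $|U|\le o(n)+(a+\frac32L)n/T$ for every $T$, so $|U|=o(n)$. It follows that $\limsup_nR_{\cG_n}(h)/n\le8he^{-L/8}$. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transitive}]
Take $\cM$ from Theorem \ref{thm:structure}, and set $L=\frac12(\frac1n\log|\cG|-a-7)$. Suppose $L>0$. If no node were $L$-saturated, Theorem \ref{thm:nested} would give
\[
\log|\cG|\le7n+\sum_Bm_B\log m_B\le\big(7+a+\tfrac32L\big)n<\log|\cG|.
\]
So some coordinate satisfies \eqref{eq:coordinate} for every invariant prior. By transitivity, all coordinates do. If $L\le0$, we use $\rho_i\le h^2$. In both cases,
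\[
\frac{R_\cG(h)}n\le(8h+h^2)e^{-L/8}=(8h+h^2)e^{(a+7)/16}\,|\cG|^{-1/(16n)}.
\]
Conversely, if $|\cG_n|^{1/n}$ is bounded along a subsequence, Theorem \ref{thm:lower} gives linear regret along it for a large fixed $h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
For a law $\mu$ on $[-h,h]$, let $f_\mu=\mu*\phi$, and let $b_\mu(y)=y+f_\mu'(y)/f_\mu(y)$ be the scalar posterior mean. Define
\[
P(\mu,\mu')=\int(b_\mu-b_{\mu'})^2f_{\mu'}\,dy,\qquad
Q(\mu,\mu')=\int\sup_{x\in D}\Big|\int\ell(t,x)\phi(y-t)\,d(\mu-\mu')(t)\Big|\,dy .
\]
By dominated convergence, both are continuous on the weakly compact set of pairs of laws. If $P=0$, then $f_\mu=f_{\mu'}$, so $\mu=\mu'$ and $Q=0$. By compactness, for every $\eta>0$ there is a $C$ such that $Q\le\eta+CP$. Under the prior $\mu'$, the Bayes rule for $\mu$ has excess $\ell$-risk at most $2Q(\mu,\mu')$.

The minimax argument of Lemma \ref{lem:formula} applies to $\ell$. The risks are equicontinuous in $\theta$ and affine in the randomized rule. A Bayes rule for an invariant prior can be made equivariant by choosing each action as a fixed function of the posterior law of that coordinate. So the minimax regret is the supremum, over invariant priors, of the Bayes risk given $Y$ minus the Bayes risk given $(Y,O)$.

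Fix such a prior. Let $\mu_i$ and $\mu_i'$ be the laws of $\theta_i$ given $Y_{-i}$ and given $(Y_{-i},O)$, where $Y_{-i}$ omits coordinate $i$. The two Bayes rules at coordinate $i$ are the scalar Bayes rules for $\mu_i$ and $\mu_i'$, applied to $Y_i$. In particular, $\rho_i=\E P(\mu_i,\mu_i')$. The difference of the Bayes risks under $\ell$ is therefore at most
\[
2\sum_i\E Q(\mu_i,\mu_i')\le2\eta n+2C\,R_{\cG_n}(h).
\]
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\end{document}
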